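# ABSTRACT SETS ON WHICH SEQUENTIAL OPTIMALITY CONDITIONS ARE EXACT FOR LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fazzio, Sánchez and Schuverdt extended the approximate Karush–Kuhn–Tucker (AKKT) condition and its positive version (PAKKT) to problems with an abstract set constraint. We ask for which abstract sets these conditions imply stationarity whenever the remaining constraints are linear. For AKKT we answer this for all closed sets: a connected one qualifies if and only if it is a *P-set*, that is, a convex set whose chord lengths vary continuously. For PAKKT the answer is the same among connected regular sets with full-dimensional tangent cones. A compact connected smooth manifold without boundary, of dimension at least two, qualifies for PAKKT if and only if it bounds a compact P-set. Finally, we consider their augmented Lagrangian method over a closed convex set, with arbitrary tolerances tending to zero. Its limit points solve all feasible convex problems with linear, or analytic, constraints exactly when the set is a P-set. They solve all feasible smooth convex problems exactly when the set is strictly convex.

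## 1. Introduction

In nonlinear programming, linear constraints need no constraint qualification. This changes when some of the constraints are kept in an abstract set. We consider the problem

$$
\text{Minimize } f(x)\quad\text{s. t. } h(x)=0,\quad g(x)\leqslant0,\quad x\in X, \tag{1.1}
$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are of class $C^1$ and $X$ is nonempty and closed. We denote the feasible set by $\Omega$ and the set of inequalities active at $x$ by $I_g(x)$. A point $x^*\in\Omega$ is *stationary* if $\nabla f(x^*)\cdot d\geqslant0$ for every $d$ in the tangent cone $T_\Omega(x^*)$.

The AKKT condition [3], the PAKKT condition [2] and their constraint qualifications [2, 4] were extended to (1.1), with $X$ regular, by Fazzio, Sánchez and Schuverdt [13]. They also analyzed an augmented Lagrangian method (ALM) of the type of [1], whose subproblems are stopped by a projected gradient test. They left positive definiteness constraints and Stiefel and Grassmann manifolds for future study.

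If $h$ and $g$ are affine and $X$ is a polyhedron, every AKKT point is stationary. We ask which other abstract sets have this property, and we call them *AKKT-exact*. The *PAKKT-exact* sets are defined in the same way. Since stationarity depends only on $\Omega$, the question does not presuppose the existence of Lagrange multipliers.

The answer involves a class from approximation theory. Property (P) was introduced for unit balls by Brown [9] and for convex sets by Wegmann [21]. Reif [16] characterized it by the openness of affine maps, and Balashov studied compact P-sets through the continuity of their boundary functions [6, 7]. On the optimization side, sequential conditions that control the products of multipliers and constraints were studied in [5, 8], and the one in [5] is sufficient for optimality in convex problems with $X=\mathbb R^n$. The conditions of [13] have no such control. We know of no earlier classification of abstract sets for them.

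First, we prove that a closed connected set is AKKT-exact if and only if it is a P-set (Theorem 3.4). Neither convexity nor regularity is assumed: both are conclusions. Secondly, we prove the same for PAKKT among connected regular sets with full-dimensional tangent cones (Theorem 4.2). Among closed convex sets, the P-sets are also those on which Abadie's condition implies PAKKT regularity for all linear constraints (Theorem 4.3). Thirdly, we determine the PAKKT-exact compact connected smooth manifolds of dimension at least two (Theorem 4.4). None of them is AKKT-exact, so here the sign conditions of PAKKT are decisive. Finally, we determine the closed convex sets over which the ALM solves convex problems for every tolerance sequence tending to zero (Theorems 5.2 and 5.3). Table 1 lists some cases.

| Abstract set | AKKT-exact | PAKKT-exact | ALM solves convex problems with analytic constraints | ALM solves all convex problems |
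|---|---|---|---|---|
| Euclidean ball | yes | yes | yes | yes |
| $[0,1]^n$, $n\geqslant2$ | yes | yes | yes | no |
| Nonpolyhedral closed convex cone | no | no | no | no |
| Round sphere of dimension $\geqslant2$ | no | yes | – | – |
| $SO(k)$, $k\geqslant3$ | no | no | – | – |

Table 1. Consequences of the main theorems. The ALM is defined only for convex sets.

Section 2 collects the definitions and the facts about P-sets that we need. Sections 3, 4 and 5 treat AKKT, PAKKT and the ALM, respectively, and Section 6 contains the conclusions.

**Notation.** We write $a\cdot b$ and $\|a\|$ for the Euclidean inner product and norm, $[x,z]$ for a segment, $T^\circ$ for the polar of $T$, and $P_X$ for the projection onto a closed convex set. The subspace parallel to the affine hull of $X$ is denoted by $V$. A closed convex set is *strictly convex* if its relative boundary contains no nondegenerate segment. Affine subspaces are thus included.

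## 2. Preliminaries and definitions

The limiting normal cone is $N_X(x)=\limsup_{y\to x,\,y\in X}T_X(y)^\circ$. The mapping $N_X$ is outer semicontinuous, and $N_X(x)+V^\perp=N_X(x)$. The set $X$ is *regular* if $N_X(x)=T_X(x)^\circ$ for all $x\in X$.

**Definition 2.1** (see [13]). A point $x^*\in\Omega$ is *AKKT* if there are $x^k,\tilde x^k\in X$ converging to $x^*$, multipliers $\lambda^k\in\mathbb R^m$, $\mu^k\in\mathbb R^p_+$ and normals $\omega^k\in N_X(\tilde x^k)$ such that

$$
\nabla f(x^k)+\sum_{i=1}^m\lambda_i^k\nabla h_i(x^k)+\sum_{j\in I_g(x^*)}\mu_j^k\nabla g_j(x^k)+\omega^k\to0, \tag{2.1}
$$

$$
\min\{-g(x^k),\mu^k\}\to0. \tag{2.2}
$$

It is *PAKKT* if moreover, with $\delta_k=\|(1,\lambda^k,\mu^k)\|_\infty$,

$$
\lambda_i^kh_i(x^k)>0\ \text{ if }\lim_k\frac{|\lambda_i^k|}{\delta_k}>0,\qquad
\mu_j^kg_j(x^k)>0\ \text{ if }\lim_k\frac{\mu_j^k}{\delta_k}>0. \tag{2.3}
$$

As in the proofs of [13], the limits in (2.3) are understood to exist.

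**Definition 2.2.** The set $X$ is *AKKT-exact* (respectively, *PAKKT-exact*) if, for every $f$ and all affine $h$ and $g$, each AKKT (respectively, PAKKT) point of (1.1) is stationary.

For regular $X$, every stationary point is PAKKT, by [13, Theorem 3.3] and [20, Theorem 6.11]. Exactness then says that the sequential condition coincides with stationarity.

Let $h$ and $g$ be affine, and let $Q=\{x:h(x)=0,\ g(x)\leqslant0\}$. Then $x^*\in X\cap Q$ is AKKT if and only if $-\nabla f(x^*)$ belongs to

$$
\mathcal A_X(Q,x^*)=\limsup_{y\to x^*,\ y\in X}\big(N_Q(x^*)+N_X(y)\big).
$$

In this case it makes no difference whether one requires $x^k=\tilde x^k$. Hence $X$ is AKKT-exact if and only if

$$
\mathcal A_X(Q,x)\subset T_{X\cap Q}(x)^\circ\quad\text{for every polyhedron }Q\text{ and every }x\in X\cap Q. \tag{2.4}
$$

For $x\in X$ and $d\neq0$, put

$$
\ell(x,d)=\sup\{t\geqslant0:[x,x+td]\subset X\}\in[0,\infty].
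$$

Since $X$ is closed, $\ell(\cdot,d)$ is upper semicontinuous.

**Definition 2.3.** A closed set $X$ has *property (P)* if $\{x\in X:\ell(x,d)>0\}$ is open in $X$ for every $d\ne0$. A *P-set* is a closed convex set with property (P).

**Lemma 2.4.** *Let $X$ be closed.*

(a) *Given $x\in X$ and $d\neq0$, we have $\ell(y,d)>0$ for all $y\in X$ near $x$ if and only if $\omega\cdot d\leqslant0$ for all $y\in X$ near $x$ and all $\omega\in N_X(y)$.*

(b) *$X$ has property (P) if and only if every $\ell(\cdot,d):X\to[0,\infty]$ is continuous.*

*Proof.* (a) If $\ell(y,d)>0$ near $x$, then $d\in T_X(y)$ near $x$, and the inequality follows from the definition of $N_X$.

Conversely, let $y\in X$ be near $x$, and put $\psi(t)=\operatorname{dist}(y+td,X)^2$. For small $t\geqslant0$, a nearest point $z\in X$ to $y+td$ is near $x$, and $\omega=y+td-z\in N_X(z)$. Thus, for $s\geqslant0$,

$$
\psi(t+s)\leqslant\|\omega+sd\|^2\leqslant\psi(t)+s^2\|d\|^2.
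$$

Dividing $[0,t]$ into $k$ equal parts gives $\psi(t)\leqslant t^2\|d\|^2/k$. Hence $\psi(t)=0$ for all small $t$.

(b) Continuity clearly implies (P). Assume (P), and suppose that $y^k\to x$ in $X$ and $\ell(y^k,d)\to t<\ell(x,d)$. The function $\ell(\cdot,d)$ vanishes at the points $y^k+\ell(y^k,d)d$ and is positive at their limit $x+td$. This contradicts (P). $\square$

By (b), our definition agrees with that of [6, 7] for compact convex sets.

Half-spaces are P-sets. So are strictly convex sets: if $\ell(x,d)>0$, then $x+td$ lies in the relative interior for some $t>0$. Finite intersections and products of P-sets are P-sets, because their function $\ell$ is a minimum of those of the given sets. Among cones there are no further examples.

**Proposition 2.5.** *A closed convex cone is a P-set if and only if it is polyhedral.*

*Proof.* Suppose that a nonpolyhedral cone $X$ is a P-set. After intersecting it with the orthogonal complement of its lineality space, we may assume it is pointed. It has infinitely many extreme rays, so there are unit generators $y^k$ of extreme rays with $y^k\to x$ and $y^k\neq x$. We have $\ell(x,-x)>0$. Hence, for large $k$, there is $t>0$ with $y^k-tx\in X$. The decomposition $y^k=(y^k-tx)+tx$ contradicts extremality. $\square$

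The next lemma moves a failure of (P) to the middle of a segment.

**Lemma 2.6.** *Let $X$ be closed and convex, but not a P-set. There are $x^*\in X$, a unit vector $d$ and $r>0$ with $x^*\pm rd\in X$, points $y^j\to x^*$ in $X$, and normals $\omega^j\in N_X(y^j)\cap V$ such that*

$$
\omega^j\cdot d=1,\qquad\|\omega^j\|\to\infty,\qquad\frac{\omega^j}{\|\omega^j\|}\to\nu\in N_X(x^*)\cap V\cap d^\perp.
$$

*Proof.* There are a unit vector $d$, a number $r>0$ and points $x^j\to x$ in $X$ with $\ell(x^j,d)=0$ and $\ell(x,d)\geqslant2r$. Thus $d$ is not a recession direction, and $\ell(\cdot,d)$ is finite. Being concave and upper semicontinuous, it is continuous on each segment $[x^j,x]$. Choose $w^j\in[x^j,x]$ with $\ell(w^j,d)=r$.

Then $w^j+rd\to x^*:=x+rd$ and $\ell(w^j+rd,d)=0$. Lemma 2.4(a) gives $y^j\to x^*$ and $\omega^j\in N_X(y^j)$ with $\omega^j\cdot d>0$. Project $\omega^j$ onto $V$ and scale it so that $\omega^j\cdot d=1$. Since $N_X(x^*)\subset d^\perp$, the sequence $\{\omega^j\}$ has no cluster point. Passing to a subsequence completes the proof. $\square$

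## 3. Abstract sets on which the AKKT condition is exact

In this section $X$ is an arbitrary nonempty closed set. We argue by induction on the dimension, so we first show that exactness passes to sections. Part (a) below is the usual penalty argument (compare [13, Lemma 4.6]).

**Lemma 3.1.** *Let $Q$ be a polyhedron that meets $X$.*

(a) *$N_{X\cap Q}(x)\subset\mathcal A_X(Q,x)$ for all $x\in X\cap Q$.*

(b) *If $X$ is AKKT-exact, so is $X\cap Q$.*

*Proof.* We use that $N_Q(y)\subset N_Q(x)$ for $y\in Q$ near $x$.

(a) This inclusion makes $\mathcal A_X(Q,\cdot)$ outer semicontinuous, so it suffices to treat $v\in T_{X\cap Q}(x)^\circ$. By [20, Theorem 6.11], there is a $C^1$ function $F$ with $\nabla F(x)=-v$ whose unique minimizer over $X\cap Q$ is $x$. Let $y^k$ minimize $F+\frac k2\operatorname{dist}(\cdot,Q)^2$ over $\{y\in X:\|y-x\|\leqslant1\}$. Then $y^k\to x$ and, for large $k$,

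$$
-\nabla F(y^k)\in k\big(y^k-P_Q(y^k)\big)+N_X(y^k)\subset N_Q(x)+N_X(y^k).
$$

(b) Let $Q'$ be a polyhedron and $x\in X\cap Q\cap Q'$. Part (a), the inclusion $N_{Q'}(x)+N_Q(x)\subset N_{Q\cap Q'}(x)$ and a diagonal argument give

$$
\mathcal A_{X\cap Q}(Q',x)\subset\mathcal A_X(Q\cap Q',x).
$$

Now apply (2.4). $\square$

The next lemma is a version of the standard construction of descent curves (see, for example, [12]).

**Lemma 3.2.** *Let $Q$ be a polyhedron, $x\in X\cap Q$, $D=T_Q(x)$ and $v\notin\mathcal A_X(Q,x)$. There are $c,r>0$ with the following property. For every $y\in X$ with $\|y-x\|\leqslant r$ there is a $c$-Lipschitz curve $\phi:[0,r]\to X\cap(y+D)$ such that*

$$
\phi(0)=y,\qquad v\cdot(\phi(t)-y)=t\quad(0\leqslant t\leqslant r). \tag{3.1}
$$

*Proof.* Since $N_Q(x)=D^\circ$, there are $c,R>0$ such that $\operatorname{dist}(v,D^\circ+N_X(z))\geqslant2/c$ for all $z\in X$ with $\|z-x\|<R$. Choose $r>0$ with $r+2cr<R$, and put $Y=X\cap(y+D)$. All normal cones to $y+D$ lie in $D^\circ$, so Lemma 3.1(a) gives

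$$
\operatorname{dist}(v,N_Y(z))\geqslant2/c\qquad(z\in Y,\ \|z-x\|<R). \tag{3.2}
$$

Fix $\eta\in(0,r]$ and set $z_0=y$. Suppose that $z_i\in Y$ satisfies $t_i:=v\cdot(z_i-y)<r$ and $\|z_i-y\|\leqslant ct_i$. Let $z_{i+1}$ minimize

$$
\max\{0,\eta-v\cdot(z-z_i)\}+\|z-z_i\|/c
$$

over $z\in Y$. Comparison with $z_i$ gives $\|z_{i+1}-z_i\|\leqslant c\eta$, and therefore $\|z_{i+1}-x\|<R$.

If $v\cdot(z_{i+1}-z_i)<\eta$, the optimality condition [20, Theorem 8.15] gives $\operatorname{dist}(v,N_Y(z_{i+1}))\leqslant1/c$, contrary to (3.2). Hence $t_{i+1}-t_i\geqslant\eta$ and $\|z_{i+1}-z_i\|\leqslant c(t_{i+1}-t_i)$. The construction thus continues until some $t_i\geqslant r$.

The piecewise linear curve with nodes $(t_i,z_i)$ is $c$-Lipschitz, satisfies (3.1), and stays within $c\eta$ of $Y$. Let $\eta\downarrow0$ and apply the Arzelà–Ascoli theorem. $\square$

For $x,z\in X$, write $x\sim z$ if $[x,z]\subset X$.

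**Lemma 3.3.** *If $X$ is AKKT-exact, then it has property (P), and $\sim$ is an equivalence relation with closed convex classes.*

*Proof.* Suppose that (P) fails. By Lemma 2.4(a), there are a unit vector $d$, a point $x$ with $\ell(x,d)>0$, points $y^k\to x$ and normals $\omega^k\in N_X(y^k)$ with $\omega^k\cdot d=1$. For $Q=x+\mathbb Rd$ we have $d-\omega^k\in d^\perp=N_Q(x)$, so $d\in\mathcal A_X(Q,x)$. This contradicts (2.4), because $d\in T_{X\cap Q}(x)$. Thus (P) holds, and each $\ell(\cdot,d)$ is continuous.

To prove transitivity, let $x\sim x+d$ and $x\sim x+e$, where $d$ and $e$ are distinct and nonzero. The set

$$
S=\{s\in(0,1]:x+sd\sim x+se\}
$$

is closed in $(0,1]$. It is nonempty: $\ell(x+\alpha e,d)>1/2$ for small $\alpha\geqslant0$, so $x+\alpha e+\beta d\in X$ for small $\alpha,\beta\geqslant0$.

The set $S$ is also open in $(0,1]$. Indeed, if $s\in S$ and $s'\in(0,1]$ is near $s$, continuity gives

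$$
\ell(x+s'd,\,e-d)>s'/2,\qquad\ell(x+s'e,\,d-e)>s'/2.
$$

Hence both halves of $[x+s'd,x+s'e]$ lie in $X$. It follows that $S=(0,1]$, so $x+d\sim x+e$.

The classes are convex by the definition of $\sim$, and closed because $X$ is closed. $\square$

**Theorem 3.4.** *A nonempty closed set $X\subset\mathbb R^n$ is AKKT-exact if and only if its connected components are P-sets and are open in $X$. In particular, a closed connected set is AKKT-exact if and only if it is a P-set.*

*Proof.* Since (2.4) is local, for sufficiency we may assume that $X$ is a P-set. Let $x,z\in X\cap Q$ be distinct. By Lemma 2.4(a), every element of $N_Q(x)+N_X(y)$ has nonpositive product with $z-x$ when $y\in X$ is near $x$. Hence $v\cdot(z-x)\leqslant0$ for all $v\in\mathcal A_X(Q,x)$, which gives (2.4).

For necessity, it suffices by Lemma 3.3 to show that the classes of $\sim$ are open in $X$. We use induction on $\dim V$, the case $\dim V=0$ being trivial. By Lemma 3.1(b), the induction hypothesis gives the following statement.

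$(\ast)$ *If $H$ is a hyperplane not containing $X$ and $\bar x\in X\cap H$, then $w\sim\bar x$ for all $w\in X\cap H$ near $\bar x$.*

*Classes with more than one point.* Let $x\sim x+d$ with $d\neq0$. Put $\bar x=x+d/2$ and $H=\bar x+d^\perp$. If $y\in X$ is near $x$, then $\ell(y,d)>3/4$, and the segment $[y,y+\frac34d]$ meets $H$ at a point $w$ near $\bar x$. By $(\ast)$, we have $y\sim w\sim\bar x\sim x$. So every class with more than one point is open.

*Classes with one point.* Suppose that $\{x\}$ is a class and that $x$ is not isolated in $X$. Take $v\in T_X(x)\setminus\{0\}$. By (2.4), $v\notin\mathcal A_X(\mathbb R^n,x)$. Lemma 3.2 gives a Lipschitz curve $\phi:[0,r]\to X$ with $\phi(0)=x$ and $v\cdot(\phi(t)-x)=t$.

The classes with more than one point are open and closed, and they do not contain $\phi(0)$. Therefore each $\phi(t)$ is alone in its class. In particular, the curve does not lie in the line through $\phi(0)$ and $\phi(r)$, since it would then cover the segment between them. So there is a vector $b$ with

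$$
b\cdot\phi(0)=b\cdot\phi(r)>\min_t\,b\cdot\phi(t).
$$

Let $t^*\in(0,r)$ be the smallest minimizer, and put

$$
\bar x=\phi(t^*),\qquad Q=\{z:b\cdot(z-\bar x)\geqslant0\}.
$$

The curve lies in $X\cap Q$. A cluster point $w$ of $(\phi(t^*+t)-\bar x)/t$ as $t\downarrow0$ therefore belongs to $T_{X\cap Q}(\bar x)$, and it satisfies $v\cdot w=1$. By (2.4), $v\notin\mathcal A_X(Q,\bar x)$.

For small $t>0$, apply Lemma 3.2 at $\bar x$ with starting point $\phi(t^*-t)$, and let $z_t\in X$ be the point reached at time $t$. Then $z_t\to\bar x$ as $t\downarrow0$, and

$$
v\cdot(z_t-\bar x)=0,\qquad b\cdot z_t\geqslant b\cdot\phi(t^*-t)>b\cdot\bar x.
$$

The hyperplane $\bar x+v^\perp$ does not contain $x$, so $(\ast)$ gives $z_t\sim\bar x$ for small $t$. But $z_t\neq\bar x$, and $\bar x$ is alone in its class. This contradiction completes the induction. $\square$

## 4. Abstract sets on which the PAKKT condition is exact

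An AKKT-exact set is PAKKT-exact. In the other direction, the signs in (2.3) can often be arranged by adding one redundant inequality.

**Lemma 4.1.** *Let $Q$ be a polyhedron and $x^*\in X\cap Q$. Let $y^k\to x^*$ in $X$, $\omega^k\in N_X(y^k)$ and $a^k\in N_Q(x^*)$ satisfy*

$$
a^k+\omega^k\to v,\qquad\|a^k\|\to\infty,\qquad a^k/\|a^k\|\to a.
$$

*Suppose that there are $x^k\to x^*$ in $X$ with $a\cdot(x^k-x^*)>0$. Then $Q$ has a description by affine inequalities for which $x^*$ is PAKKT with $f(x)=-v\cdot x$.*

*Proof.* Describe $Q$ by inequalities, and let $c_1,\dots,c_s$ be the gradients of those active at $x^*$. Write $a=\sum_j\alpha_jc_j$ with $\alpha\geqslant0$. By Hoffman's error bound [14], there are $\alpha^k\geqslant0$ with $\alpha^k\to\alpha$ and $\sum_j\alpha_j^kc_j=a^k/\|a^k\|$. Put $\theta_k=\min\{\alpha_j^k/\alpha_j:\alpha_j>0\}$, so that $\theta_k\to1$.

Add the redundant constraint $g_0(x)=a\cdot(x-x^*)\leqslant0$. Give the inactive constraints zero multipliers, and set

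$$
\mu_0^k=\|a^k\|\theta_k,\qquad\mu_j^k=\|a^k\|(\alpha_j^k-\theta_k\alpha_j)\geqslant0\quad(1\leqslant j\leqslant s).
$$

Then $\mu_0^ka+\sum_j\mu_j^kc_j=a^k$, so (2.1) and (2.2) hold with $\tilde x^k=y^k$. Only $\mu_0^k/\delta_k$ has a positive limit, and $g_0(x^k)>0$. Hence (2.3) holds after discarding finitely many terms. $\square$

The hypotheses of the next theorem hold for every closed convex set. They also hold for connected sets defined by smooth inequalities that satisfy the Mangasarian–Fromovitz condition.

**Theorem 4.2.** *Let $X$ be closed, connected and regular, and suppose that $T_X(x)$ spans $V$ for every $x\in X$. Then $X$ is PAKKT-exact if and only if it is a P-set.*

*Proof.* Sufficiency follows from Theorem 3.4. If $X$ is not a P-set, the same theorem gives a polyhedron $Q$, a point $x^*\in X\cap Q$ and a vector

$$
v=\lim_k(a^k+\omega^k)\notin T_{X\cap Q}(x^*)^\circ,
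$$

with $a^k\in N_Q(x^*)$, $\omega^k\in N_X(y^k)$ and $y^k\to x^*$.

Replace $Q$ by $(Q\cap(x^*+V))+V^\perp$, which does not change $X\cap Q$, and move the $V^\perp$-component of $a^k$ into $\omega^k$. We may thus assume that $a^k\in V$.

If $\{a^k\}$ had a bounded subsequence, then $v\in N_Q(x^*)+N_X(x^*)$. By regularity, this cone lies in $T_{X\cap Q}(x^*)^\circ$. Therefore $\|a^k\|\to\infty$ and, along a subsequence, $a^k/\|a^k\|\to a\in V$ with $-a\in T_X(x^*)^\circ$.

Since $T_X(x^*)$ spans $V$, some tangent vector $u$ has $a\cdot u>0$. This provides the points $x^k$ required in Lemma 4.1, and that lemma gives a PAKKT point that is not stationary. $\square$

We now turn to the constraint qualifications of [13]. For regular $X$ and affine constraints, put

$$
K_\Omega=N_Q(x^*)+N_X(x^*),\qquad L_\Omega=T_Q(x^*)\cap T_X(x^*).
$$

The point $x^*$ is KKT if $-\nabla f(x^*)\in K_\Omega$. *Abadie's condition* means that $L_\Omega=T_\Omega(x^*)$ and $K_\Omega$ is closed. *AKKT regularity* means that $\mathcal A_X(Q,x^*)\subset K_\Omega$. *PAKKT regularity* holds exactly when PAKKT implies KKT at $x^*$ for every objective [13, Theorem 3.7]. By [13, Theorems 4.7 and 4.8],

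$$
\text{AKKT regular}\ \Longrightarrow\ \text{PAKKT regular}\ \Longrightarrow\ \text{Abadie}. \tag{4.1}
$$

**Theorem 4.3.** *Let $X$ be closed and convex. If $X$ is a P-set, the three conditions in (4.1) are equivalent for all affine constraints at all feasible points. Otherwise, there are affine constraints and a feasible point at which Abadie's condition holds and PAKKT regularity fails.*

*Proof.* We have $K_\Omega^\circ=L_\Omega$, so Abadie's condition gives $T_\Omega(x^*)^\circ=K_\Omega$. If $X$ is a P-set, Theorem 3.4 then yields AKKT regularity.

If $X$ is not a P-set, take the data of Lemma 2.6 and put

$$
Q=x^*+\mathbb Rd,\qquad a^j=d-\omega^j,\qquad v=d,\qquad a=-\nu. \tag{4.2}
$$

As $\nu$ is a nonzero normal in $V$, some $z\in X$ has $\nu\cdot(z-x^*)<0$. Lemma 4.1, with $x^j=x^*+(z-x^*)/j$, makes $x^*$ a PAKKT point for $f(x)=-d\cdot x$. Here $L_\Omega=T_\Omega(x^*)=\mathbb Rd$ and $K_\Omega=d^\perp$. So Abadie's condition holds, but $x^*$ is not KKT. $\square$

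For manifolds we use the following theorem of Chern and Lashof [11]. Let $X$ be a compact connected oriented $q$-dimensional smooth submanifold of $\mathbb R^n$. If almost every linear function has exactly two critical points on $X$, then $X$ is the relative boundary of a compact convex set of dimension $q+1$. The passage from semidefinite Hessians to convexity in the proof below is due to do Carmo and Lima [10].

**Theorem 4.4.** *Let $X\subset\mathbb R^n$ be a compact connected $C^\infty$ submanifold without boundary, of dimension $q\geqslant2$. Then $X$ is not AKKT-exact. It is PAKKT-exact if and only if it is the relative boundary of a compact P-set.*

*Proof.* The first statement follows from Theorem 3.4, since $X$ is not convex.

Whenever $X$ is the relative boundary of a compact convex set $C$, there is a continuous outer unit normal $\nu(y)\in V$, and

$$
N_X(y)=\mathbb R\nu(y)+V^\perp,\qquad N_C(y)=\mathbb R_+\nu(y)+V^\perp\qquad(y\in X). \tag{4.3}
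$$

*Sufficiency.* Let $C$ be a P-set, and let $x^*$ be PAKKT for affine constraints defining $Q$. If $\{\delta_k\}$ has a bounded subsequence, then $x^*$ is KKT, and hence stationary.

Otherwise, along a subsequence, $(\lambda^k,\mu^k)/\delta_k\to(\lambda,\mu)\neq0$. By (2.2), $\mu_j=0$ for $j\notin I_g(x^*)$. Put $a=\sum_i\lambda_i\nabla h_i+\sum_j\mu_j\nabla g_j$. By (2.3), for large $k$,

$$
a\cdot(x^k-x^*)=\lambda\cdot h(x^k)+\mu\cdot g(x^k)>0.
$$

By (2.1), $\omega^k/\delta_k\to-a$, so $-a\in\kappa\nu(x^*)+V^\perp$ for some $\kappa\in\mathbb R$. Since $\nu(x^*)\cdot(x^k-x^*)\leqslant0$, the displayed inequality forces $\kappa>0$. Thus, for large $k$, we have $\omega^k\cdot\nu(\tilde x^k)>0$, and so $\omega^k\in N_C(\tilde x^k)$. Theorem 3.4, applied to $C$, gives

$$
-\nabla f(x^*)\in\mathcal A_C(Q,x^*)\subset T_{C\cap Q}(x^*)^\circ\subset T_\Omega(x^*)^\circ.
$$

*Necessity.* Let $X$ be PAKKT-exact. We first show that no linear function $x\mapsto a\cdot x$ has a critical point $x^*$ on $X$ with indefinite Hessian.

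Suppose that one does, and put $T=T_X(x^*)$, so that $a\in T^\perp$. Parametrize $X$ near $x^*$ by $\psi(w)=x^*+w+\varphi(w)$, where $w\in T$, $\varphi(w)\in T^\perp$, $\varphi(0)=0$ and $D\varphi(0)=0$. Let $\beta(w)=a\cdot\varphi(w)$. Then $B=\nabla^2\beta(0)$ is indefinite, and $\nabla\beta(w)-a$ is normal to $X$ at $\psi(w)$.

Choose $u\in T$ with $u\cdot Bu>0$. Impose the single constraint $g(x)=a\cdot(x-x^*)\leqslant0$, and set

$$
x^k=\tilde x^k=\psi(u/k),\qquad\mu^k=k,\qquad\omega^k=k\big(\nabla\beta(u/k)-a\big).
$$

Then $\mu^ka+\omega^k\to Bu$, and $g(x^k)>0$ for large $k$. Hence $x^*$ is PAKKT for $f(x)=-Bu\cdot x$. However, $T_\Omega(x^*)$ contains $\{w\in T:w\cdot Bw<0\}$, which is nonempty, symmetric and open in $T$. Therefore $T_\Omega(x^*)^\circ\subset T^\perp$, which does not contain $Bu$. This contradicts exactness.

By Sard's theorem, almost every linear function is a Morse function on $X$. Its critical points have index $0$ or $q$. Since $q\geqslant2$, none has index $1$ or $q-1$, so connectedness leaves exactly one local minimizer and one local maximizer. By Reeb's theorem, $X$ is homeomorphic to a sphere, and hence orientable (see [15]). By the Chern–Lashof theorem, $X$ is the relative boundary of a compact convex set $C$.

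Suppose that $C$ is not a P-set, and apply Lemma 2.6 to $C$. The points $y^j$ and the points of $[x^*-rd,x^*+rd]$ have nonzero normals to $C$ in $V$. They therefore lie in $X$, and $\omega^j\in N_X(y^j)$.

Moreover, $\nu\cdot(y^j-x^*)<0$. Otherwise $\nu\in N_C(y^j)$, and (4.3) would make $\omega^j$ parallel to $\nu$, although $\omega^j\cdot d=1$ and $\nu\cdot d=0$. Lemma 4.1, with (4.2) and $x^j=y^j$, now makes $x^*$ a PAKKT point for $f(x)=-d\cdot x$. It is not stationary, since $d\in T_\Omega(x^*)$. $\square$

The first part of the necessity proof uses only one constraint, so it gives the following.

**Corollary 4.5.** *If a manifold as in Theorem 4.4 is not homeomorphic to a sphere, then some problem over it with a linear objective and one affine inequality has a nonstationary PAKKT point.*

This applies to every smooth embedding of $SO(k)$ with $k\geqslant3$, of the Stiefel manifold of $s$-frames in $\mathbb R^k$ with $2\leqslant s<k$, and of a real Grassmannian of dimension at least two.

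## 5. The augmented Lagrangian method for convex problems

In this section $X$ is closed and convex. We recall the method of [13].

**Algorithm 1.** Fix $\tau\in[0,1)$, $\gamma>1$, $\rho_1>0$, $\Delta_0\geqslant0$ and tolerances $\epsilon_k\to0$. Fix compact boxes in $\mathbb R^m$ and $\mathbb R^p_+$, containing the initial estimates $\bar\lambda^1$ and $\bar\mu^1$. For $k=1,2,\dots$, perform the following steps.

*Step 1.* Find $x^k\in X$ such that

$$
\|P_X(x^k-\nabla L_k)-x^k\|_\infty\leqslant\epsilon_k. \tag{5.1}
$$

Here $\nabla L_k$ is the gradient of the augmented Lagrangian at $x^k$:

$$
\nabla L_k=\nabla f(x^k)+\sum_i\lambda_i^{k+1}\nabla h_i(x^k)+\sum_j\mu_j^{k+1}\nabla g_j(x^k),
$$

with $\lambda^{k+1}=\bar\lambda^k+\rho_kh(x^k)$ and $\mu^{k+1}=\max\{0,\bar\mu^k+\rho_kg(x^k)\}$.

*Step 2.* Project $\lambda^{k+1}$ and $\mu^{k+1}$ onto the boxes to obtain $\bar\lambda^{k+1}$ and $\bar\mu^{k+1}$. Put $\sigma^k=\max\{g(x^k),-\bar\mu^k/\rho_k\}$ and $\Delta_k=\max\{\|h(x^k)\|_\infty,\|\sigma^k\|_\infty\}$.

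*Step 3.* Set $\rho_{k+1}=\rho_k$ if $\Delta_k\leqslant\tau\Delta_{k-1}$, and $\rho_{k+1}=\gamma\rho_k$ otherwise.

Step 3 ensures that

$$
\rho_k\to\infty\quad\text{or}\quad\Delta_k\to0. \tag{5.2}
$$

We call (1.1) a *convex problem* if $f$ and the $g_j$ are convex, $h$ is affine and $\Omega\neq\emptyset$. We say that Algorithm 1 *solves* it if every limit point is a global minimizer, for all parameters, all tolerances $\epsilon_k\to0$ and all iterates satisfying (5.1). Our negative results thus concern what the test (5.1) permits, and not the behavior of a particular subproblem solver. They do not affect the classical convex theory [19], which uses other stopping tests.

Put $\tilde x^k=P_X(x^k-\nabla L_k)$ and $\omega^k=x^k-\nabla L_k-\tilde x^k\in N_X(\tilde x^k)$. By (5.1),

$$
\nabla L_k+\omega^k=x^k-\tilde x^k\to0. \tag{5.3}
$$

**Lemma 5.1.** *Let $x^*=\lim_{k\in K}x^k$ be a limit point of Algorithm 1 for a convex problem. Then $x^*$ is feasible and AKKT, and*

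$$
\liminf_{k\in K}\big(\lambda^{k+1}\cdot h(x^k)+\mu^{k+1}\cdot g(x^k)\big)\geqslant0.
$$

*Proof.* By [13, Theorem 5.2], $x^*$ is a KKT point for minimizing $\|h\|^2+\|\max\{0,g\}\|^2$ over $X$. This function is convex and its minimum over $X$ is zero, so $x^*\in\Omega$. Together with (5.2), this gives $\sigma^k\to0$ along $K$.

If $\mu_j^{k+1}>0$, then $g_j(x^k)=\sigma_j^k$. Hence $\mu_j^{k+1}=0$ for $j\notin I_g(x^*)$ and large $k\in K$, and (5.3) shows that $x^*$ is AKKT. Finally,

$$
\lambda^{k+1}\cdot h(x^k)\geqslant\bar\lambda^k\cdot h(x^k),\qquad\mu_j^{k+1}g_j(x^k)\geqslant-\bar\mu_j^k|\sigma_j^k|,
$$

and the right-hand sides tend to zero along $K$. $\square$

The two counterexample constructions below share the following setup. Suppose that $x^*\pm rd\in X$, with $\|d\|=1$ and $0<r\leqslant1$, and that $0\neq\nu\in N_X(x^*)\cap V$. Put $W=V\cap d^\perp$, so that $\nu\in W$. There is a vector $u$ with

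$$
u\in W,\qquad x^*+u\in\operatorname{ri}X,\qquad\nu\cdot u<0. \tag{5.4}
$$

Indeed, take $z\in\operatorname{ri}X$ and $u=\eta P_W(z-x^*)$ with $\eta>0$ small. Then $x^*+u=\eta z+(1-\eta)z'$ for some $z'\in[x^*-rd,x^*+rd]$, so it lies in $\operatorname{ri}X$. This in turn gives $\nu\cdot u<0$. In both constructions the objective is

$$
f(x)=\frac1{2r}\|x-x^*-rd\|^2,\qquad\text{so that }\nabla f(x^*)=-d. \tag{5.5}
$$

**Theorem 5.2.** *For a nonempty closed convex set $X$, the following are equivalent.*

(a) *$X$ is a P-set.*

(b) *Algorithm 1 solves every convex problem over $X$ in which $g$ is real analytic on $\mathbb R^n$.*

(c) *Algorithm 1 solves every convex problem over $X$ with a strongly convex quadratic objective and only affine equality constraints.*

*Proof.* (a)⇒(b). Let $x^*$ be a limit point, $z\in\Omega\setminus\{x^*\}$ and $d=z-x^*$. By Lemma 5.1, (2.1) holds along a subsequence.

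For $j\in I_g(x^*)$ we have $\nabla g_j(x^*)\cdot d\leqslant0$. If this inequality is strict, it persists near $x^*$. If it is an equality, we argue as for the faithfully convex functions of [18]. By convexity $g_j$ vanishes on $[x^*,z]$, and by analyticity it vanishes on the whole line. It is then constant on every parallel line [17, Corollary 8.6.1], so $\nabla g_j\cdot d\equiv0$.

In both cases $\nabla g_j(x^k)\cdot d\leqslant0$ for large $k$. Also $\nabla h_i\cdot d=0$, and $\omega^k\cdot d\leqslant0$ for large $k$ by Lemma 2.4(a). Multiplying (2.1) by $d$ gives $\nabla f(x^*)\cdot d\geqslant0$, so $f(z)\geqslant f(x^*)$.

(b)⇒(c) is clear.

(c)⇒(a). Suppose that $X$ is not a P-set. Take $x^*,d,r,y^j,\omega^j,\nu$ from Lemma 2.6, with $r\leqslant1$. In this part of the proof, $\omega^j$ always denotes these normals. Take $u$ and $f$ from (5.4) and (5.5).

Let $\Pi$ be the orthogonal projector onto $W\cap u^\perp$, and put

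$$
M=\Pi+\frac{\nu\nu^t}{|\nu\cdot u|}.
$$

This symmetric matrix is positive definite on $W$, vanishes on $W^\perp$ and satisfies $Mu=-\nu$. Write $M=A^tA$ with $A$ of full row rank, and let $h(x)=A(x-x^*)$. Then $\Omega=X\cap(x^*+\mathbb Rd)$, and the unique solution is $x^*+rd$.

Since $d-\omega^j\in W$ and the range of $A^t$ is $W$, there is a unique $w_j(\bar\lambda)\in W$ with

$$
Mw_j(\bar\lambda)=d-\omega^j-A^t\bar\lambda.
$$

We have $w_j(\bar\lambda)/\|\omega^j\|\to u$, uniformly for $\bar\lambda$ in the box. After discarding finitely many $j$, we may assume that, for all such $\bar\lambda$,

$$
x^*+\frac{w_j(\bar\lambda)}{\|\omega^j\|}\in X,\qquad\frac{\|u\|}2\leqslant\frac{\|w_j(\bar\lambda)\|}{\|\omega^j\|}\leqslant2\|u\|.
$$

At iteration $k$, let $j(k)$ be the largest $j$ with $\|\omega^j\|^2\leqslant\rho_k$, and set

$$
x^k=x^*+w_{j(k)}(\bar\lambda^k)/\rho_k.
$$

If there is no such $j$, set $x^k=x^*+u$. Then perform Steps 2 and 3. Since $1\leqslant\|\omega^{j(k)}\|\leqslant\rho_k$, convexity gives $x^k\in X$.

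The vector $x^k-x^*$ lies in $W$, where $A$ is injective, and its norm is at least $\|u\|\min\{1,1/(2\rho_k)\}$. If $\{\rho_k\}$ were bounded, $\Delta_k$ would stay away from zero, contrary to (5.2). Hence $\rho_k\to\infty$ and $j(k)\to\infty$. For large $k$ we get $\|x^k-x^*\|\leqslant2\|u\|/\sqrt{\rho_k}$, so $x^k\to x^*$.

By construction, $\nabla L_k=\nabla f(x^k)+d-\omega^{j(k)}$ for large $k$. Therefore

$$
x^k-\nabla L_k=y^{j(k)}+\omega^{j(k)}+o(1).
$$

Since $P_X(y^j+\omega^j)=y^j$ and $P_X$ is nonexpansive, the left-hand side of (5.1) tends to zero. Take any tolerances $\epsilon_k\to0$ that bound it from above. Then $\{x^k\}$ is a run of Algorithm 1, and it converges to the nonoptimal point $x^*$. $\square$

**Theorem 5.3.** *For a nonempty closed convex set $X$, the following are equivalent.*

(a) *$X$ is strictly convex.*

(b) *Algorithm 1 solves every convex problem over $X$.*

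(c) *Algorithm 1 solves every convex problem over $X$ with a strongly convex quadratic objective and a single $C^\infty$ inequality constraint.*

*Proof.* (a)⇒(b). Let $x^*=\lim_{k\in K}x^k$ and $z\in\Omega$. Put $\hat\omega^k=P_V(\omega^k)\in N_X(\tilde x^k)$. Convexity of the Lagrangian gives

$$
f(z)\geqslant f(x^k)+\lambda^{k+1}\cdot h(x^k)+\mu^{k+1}\cdot g(x^k)+\nabla L_k\cdot(z-x^k).
$$

By Lemma 5.1 and (5.3), along $K$,

$$
f(z)\geqslant f(x^*)-\hat\omega^k\cdot(z-x^k)-o(1).
$$

If $\{\hat\omega^k\}_{k\in K}$ has a cluster point, that point lies in $N_X(x^*)$, and $f(z)\geqslant f(x^*)$ follows. Otherwise, dividing by $\|\hat\omega^k\|$ gives a unit vector $\nu\in N_X(x^*)\cap V$ with $\nu\cdot(z-x^*)\geqslant0$. Then $[x^*,z]$ lies in the relative boundary of $X$, so $z=x^*$. In both cases $x^*$ is optimal.

(b)⇒(c) is clear.

(c)⇒(a). Suppose that the relative boundary of $X$ contains $[x^*-rd,x^*+rd]$, with $\|d\|=1$ and $0<r\leqslant1$. Take $0\neq\nu\in N_X(x^*)\cap V$, take $u$ and $f$ from (5.4) and (5.5), and scale $\nu$ so that $\nu\cdot u=-1$. With $t=d\cdot(x-x^*)$ and $s=-\nu\cdot(x-x^*)$, define

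$$
R=\sqrt{(1-t)^2+s^2},\qquad G=R-(1-t),\qquad g=\theta(G),\qquad\theta(\alpha)=\int_0^\alpha e^{-1/\beta}\,d\beta.
$$

The function $G$ is convex and nonnegative, and $\theta$ is convex and increasing on $\mathbb R_+$. So $g$ is convex. It is also $C^\infty$, even where $R=0$. Indeed, $G\leqslant2R$, the derivatives of $G$ grow at most like powers of $1/R$, and $\theta$ vanishes to infinite order at $0$. Since $g(x^*+rd)=0$, the unique solution is $x^*+rd$.

For $0<s\leqslant1$, the point $x^*+su$ lies in $X$, and at that point

$$
G=G_s:=\sqrt{1+s^2}-1,\qquad\nabla g=\theta'(G_s)\,\frac{G_sd-s\nu}{\sqrt{1+s^2}}.
$$

The function $\chi(s)=G_s\theta(G_s)\theta'(G_s)$ is continuous, strictly increasing, and tends to zero as $s\downarrow0$. At iteration $k$, let $s_k$ be the largest $s\in(0,1]$ with $\rho_k\chi(s)\leqslant1$. Set $x^k=x^*+s_ku$ and perform Steps 2 and 3.

The number $\Delta_k=g(x^k)$ is positive and depends only on $\rho_k$. A bounded sequence $\{\rho_k\}$ would be eventually constant, so (5.2) forces $\rho_k\to\infty$. Hence $x^k\to x^*$, and $\rho_k\chi(s_k)=1$ for large $k$. It follows that

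$$
\mu^{k+1}\theta'(G_{s_k})G_{s_k}=\bar\mu^k\theta'(G_{s_k})G_{s_k}+\rho_k\chi(s_k)\to1.
$$

Thus $\nabla L_k=-c_k\nu+o(1)$ with $c_k\geqslant0$. Since $P_X(x^*+c_k\nu)=x^*$, the left-hand side of (5.1) tends to zero. As before, we obtain a run of Algorithm 1 that converges to the nonoptimal point $x^*$. $\square$

Both constructions work for any $\tau$, $\gamma$, $\rho_1$ and boxes. In both, the true solution is a KKT point with zero multipliers. The next example shows that failure can also occur for a linear semidefinite program, with geometrically decreasing tolerances.

**Example 5.4.** Let $X=\{x\in\mathbb R^3:x_1,x_3\geqslant0,\ x_2^2\leqslant2x_1x_3\}$. This is the self-dual cone of positive semidefinite $2\times2$ matrices. Minimize $x_3$ subject to $x_1=x_2=0$ and $x\in X$. The unique solution is $0$. Writing $\rho=\rho_k$, set

$$
x^k=\Big(\tfrac12\rho^{-1/3}-\bar\lambda_1^k/\rho,\ \ \rho^{-2/3}-\bar\lambda_2^k/\rho,\ \ 1\Big).
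$$

These points lie in $X$ if $\rho_1$ is large enough. The vector $\nabla L_k=(\frac12\rho^{2/3},\rho^{1/3},1)$ lies in $X$ and is orthogonal to $y^k=(2\rho^{-2/3},-2\rho^{-1/3},1)\in X$. Hence $-\nabla L_k\in N_X(y^k)$, and the left-hand side of (5.1) is at most $2\|x^k-y^k\|=O(\rho_k^{-1/3})$.

Moreover, $\Delta_k=\frac12\rho_k^{-1/3}+O(\rho_k^{-1})$. For large $\rho_1$, the penalty parameter therefore increases at least every second iteration. So the tolerances can be chosen to decrease geometrically, while $x^k\to(0,0,1)$.

## 6. Conclusions

The behavior of the sequential conditions of [13] under linear constraints is governed by the chords of the abstract set. Among closed connected sets, AKKT is exact precisely on the P-sets. These include polyhedra, strictly convex sets and their finite intersections and products, but no nonpolyhedral cone.

The sign conditions of PAKKT add no exact sets among connected regular sets with full-dimensional tangent cones. Among compact connected smooth manifolds of dimension at least two, they add precisely the boundaries of compact P-sets. For the ALM with arbitrary vanishing tolerances, property (P) is the exact requirement on a closed convex set for convex problems with linear or analytic constraints. Strict convexity is the exact requirement for general smooth convex constraints.

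We have not classified the PAKKT-exact sets among all closed sets. Curves, noncompact manifolds and singular sets remain to be studied.

## References

[1] R. Andreani, E. G. Birgin, J. M. Martínez, and M. L. Schuverdt, On augmented Lagrangian methods with general lower-level constraints, *SIAM J. Optim.* **18** (2007), 1286–1309.

[2] R. Andreani, N. S. Fazzio, M. L. Schuverdt, and L. D. Secchin, A sequential optimality condition related to the quasi-normality constraint qualification and its algorithmic consequences, *SIAM J. Optim.* **29** (2019), 743–766.

[3] R. Andreani, G. Haeser, and J. M. Martínez, On sequential optimality conditions for smooth constrained optimization, *Optimization* **60** (2011), 627–641.

[4] R. Andreani, J. M. Martínez, A. Ramos, and P. J. S. Silva, A cone-continuity constraint qualification and algorithmic consequences, *SIAM J. Optim.* **26** (2016), 96–110.

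[5] R. Andreani, J. M. Martínez, and B. F. Svaiter, A new sequential optimality condition for constrained optimization and algorithmic consequences, *SIAM J. Optim.* **20** (2010), 3533–3554.

[6] M. V. Balashov, On the P-property of compact convex sets, *Math. Notes* **71** (2002), 295–304.

[7] M. V. Balashov and D. Repovš, On the splitting problem for selections, *J. Math. Anal. Appl.* **355** (2009), 277–287.

[8] E. Börgens, C. Kanzow, P. Mehlitz, and G. Wachsmuth, New constraint qualifications for optimization problems in Banach spaces based on asymptotic KKT conditions, *SIAM J. Optim.* **30** (2020), 2956–2982.

[9] A. L. Brown, Best n-dimensional approximation to sets of functions, *Proc. London Math. Soc.* (3) **14** (1964), 577–594.

[10] M. do Carmo and E. Lima, Isometric immersions with semi-definite second quadratic forms, *Arch. Math.* **20** (1969), 173–175.

[11] S.-S. Chern and R. K. Lashof, On the total curvature of immersed manifolds, *Amer. J. Math.* **79** (1957), 306–318.

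[12] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, Curves of descent, *SIAM J. Control Optim.* **53** (2015), 114–138.

[13] N. S. Fazzio, M. D. Sánchez, and M. L. Schuverdt, Sequential optimality conditions for optimization problems with additional abstract set constraints, *Rev. Un. Mat. Argentina* **67** (2024).

[14] A. J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards* **49** (1952), 263–265.

[15] J. Milnor, *Morse theory*, Princeton University Press, Princeton, NJ, 1963.

[16] J. Reif, (P)-sets, quasipolyhedra and stability, *Comment. Math. Univ. Carolin.* **20** (1979), 757–763.

[17] R. T. Rockafellar, *Convex analysis*, Princeton University Press, Princeton, NJ, 1970.

[18] R. T. Rockafellar, Ordinary convex programs without a duality gap, *J. Optim. Theory Appl.* **7** (1971), 143–148.

[19] R. T. Rockafellar, Augmented Lagrangians and applications of the proximal point algorithm in convex programming, *Math. Oper. Res.* **1** (1976), 97–116.

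[20] R. T. Rockafellar and R. J.-B. Wets, *Variational analysis*, Springer-Verlag, Berlin, 1998.

[21] R. Wegmann, Some properties of the peak-set-mapping, *J. Approx. Theory* **8** (1973), 262–284.
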